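# How Large Must a Task Group Be? A Trichotomy for Multitask Learning with Shared Entities

Claude

*Autonomous unpublished manuscript*

## Abstract

In entity disambiguation, millions of tasks are coupled through the parameters of their candidate entities. When joint training does not fit in memory, each task is trained inside a small group of tasks. We determine how large these groups must be to compete with the best joint model. The answer is governed by the order of interaction among entity parameters. With $E$ entities and $dE$ tasks, for $d$ a large constant, additive models need groups of constant size. Pairwise models need groups of size $E^{1/(\log d)^{1-o(1)}}$. All other models need groups of size $E/d^{\Theta(1)}$. The upper bounds hold for every knowledge graph and all data distributions. The pairwise bound rests on a decomposition of an arbitrary graph into hypercontractive pieces. We also show that, for ReLU networks with task-specific representations, joint training can be almost always right while every scheme with sublinear groups is almost always wrong.

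## Introduction and Related Work

Named entity disambiguation can be treated as a multitask problem with one classification task per alias. The tasks are related because an entity can be a candidate for many aliases. (Kar et al. 2018) exploit this by giving each task its own representation and sharing the classifier weights of each entity. They call the method task-specific representation learning (TSRL). The full model is too large to train at once, so they train each task together with the tasks that share a candidate with it. Their Claim 1 asserts that this recovers the jointly trained parameters, and they leave better grouping schemes for future work.

Their excess risk bound concerns joint training, as do the bounds of (Maurer, Pontil, and Romera-Paredes 2016; Tripuraneni, Jordan, and Jin 2020; Aliakbarpour et al. 2024). This leaves open the question on which web-scale use depends. When the number of shared parameters grows with the knowledge graph, how many tasks must be loaded to obtain the benefit of sharing for one of them?

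The closest learning model is that of (Backurs, Blum, and Gupta 2020), who predict locally with Lipschitz functions from few labels, in the spirit of local computation algorithms (Rubinfeld et al. 2011). Local algorithms for cuts and eigenvectors are known for dense matrices (Goldreich, Goldwasser, and Ron 1998; Menand and Waingarten 2026). Single entries of a sparsely observed matrix can be estimated along paths or circuits (Király, Theran, and Tomioka 2015; Borgs et al. 2017; Chen, Xi, and Yu 2024), assuming that the data follow the model. Max-norm methods need no such assumption (Srebro and Shraibman 2005), but they fit the whole matrix. We know of no earlier local method for pairwise models that handles both arbitrary graphs and arbitrary data.

**Our contributions:** We classify bounded softmax models with a finite parameter set per entity by their *order*, the largest number of entity parameters that interact in a score. Suppose there are $E$ entities and $dE$ tasks, each with $k$ candidates. For a small fixed excess risk and sufficiently large $d\le E$, Theorem 8 gives the following group sizes.

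| Order | Necessary | Sufficient |
|---|---|---|
| at most 1 | $1$ | $C$ |
| 2 | $cE^{c/\log d}$ | $E^{C\log\log d/\log d}$ |
| at least 3 | $cE/d^2$ | $CE/d^{1/k}$ |

The lower bounds hold for every model of the given order, and against every way of choosing groups and training on them. The main step is the pairwise upper bound (Theorem 6), which also covers embeddings of unbounded dimension. Theorem 9 treats the TSRL network itself. It gives instances where joint training has error at most $\varepsilon$, while all groups of size $cE/d^2$ give error at least $1-\varepsilon$. So Claim 1 of (Kar et al. 2018) is false in general, and no other sublinear grouping repairs it.

Several of our tools have precedents. Cutting a graph into pieces with few large eigenvalues is due to (Arora, Barak, and Steurer 2010), and (Oveis Gharan and Trevisan 2013) treat such graphs like dense ones. Our pieces are an $\ell_p$ analogue of the $\alpha$-maximal subgraphs of (Tomon 2022), which descend from the expanders of Komlós and Szemerédi. For the link between hypercontractivity and expansion, see (Barak et al. 2012). The lower bounds use graphs of large girth (Erdős 1959) and the local independence of random constraint systems (Bogdanov, Obata, and Trevisan 2002; Benabbas et al. 2012).

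## Methods

### Problem definition and notation

There are $E$ entities and $U=dE$ tasks, with $d$ an integer. A **table** assigns to each task $u$ a tuple $Y_u=(y_{u1},\dots,y_{uk})$ of distinct candidate entities, where $k\ge2$. Task $u$ has an unknown distribution $\mu_u$ over contexts and labels $(x,z)\in\mathcal X\times[k]$, and a sample $Z_u\sim\mu_u^n$. The samples are independent.

A **learner of group size $q$** knows the table. To build the predictor for task $u$, it loads the samples of at most $q$ tasks, including $u$. It may be randomized and adaptive, and it may output any predictor.

A **model** is a finite set $\Theta$ and a score function $s:\mathcal X\times\Theta^k\to[-1,1]^k$. We use the softmax loss $\ell(v,z)=\log\sum_a e^{v_a}-v_z$. The benchmark is the best joint choice of entity parameters and scale:

$$\mathcal E^*=\min_{\theta\in\Theta^E,\ \tau\in[0,1]}\ \frac1U\sum_u\mathbb E_{(x,z)\sim\mu_u}\,\ell\big(\tau s(x;\theta_{Y_u}),z\big).$$

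Let $q(E,d,\varepsilon)$ be the least $q$ such that, for every table, some learner of group size $q$ has expected task-averaged risk at most $\mathcal E^*+\varepsilon$ for all $\mu_1,\dots,\mu_U$.

The **order** of the model is the least $t$ such that every score difference $s_z(x;\cdot)-s_{z'}(x;\cdot)$ is a sum of functions that each depend on at most $t$ of the $k$ parameters. Logarithms are natural, $\operatorname{sign}(0)=1$, and the $\sigma_u$ are independent uniform signs.

### Three ways to share a classifier

*Fixed representations.* If $h_u$ is fixed in advance, as in feature hashing (Weinberger et al. 2009), the scores $\langle\theta_y,h_u(x)\rangle$ have order at most 1.

*Least-squares representations.* Suppose $h_u$ is fitted by ridge regression from contexts to the vectors of their gold entities. Then $h_u(x)$ is a linear combination of those vectors, with coefficients that depend only on the contexts. Counting the fitting examples as part of the context, the scores $\langle\theta_y,h_u(x)\rangle$ have order at most 2.

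*Freely trained representations.* TSRL uses the scores $[W_f[W_{hu}x]_+]_+$, restricted to $Y_u$, where $W_{hu}\in\mathbb R^{R\times D}$ and $W_f\in\mathbb R^{E\times R}$. Joint training minimizes

$$\frac1{nU}\sum_u\sum_{(x,z)\in Z_u}\mathrm{hinge}\big([W_f[W_{hu}x]_+]_+,z\big)+\lambda\Big(\|W_f\|_F^2+\sum_u\|W_{hu}\|_F^2\Big),\tag{1}$$

where $\mathrm{hinge}(v,z)=[1+\max_{a\ne z}v_a-v_z]_+$.

### Task Grouping

We replace models of order at most 2 by a convex problem. Fix sets $\mathcal K_1,\dots,\mathcal K_J\subset[-1,1]^U$. Let $\mathcal K$ consist of the $U\times J$ matrices $M$ whose column $\kappa$ lies in $\mathcal K_\kappa$, and write $M_u$ for row $u$.

Each task holds an integrable random convex function $\varphi_u$ on $\mathbb R^J$, independently of the other tasks. Its gradient and Hessian have norm at most $G$ on $[-4,4]^J$. Put

$$\hat\Phi(M)=\frac1U\sum_u\varphi_u(M_u),\qquad \Phi(M)=\mathbb E\,\hat\Phi(M).$$

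A **$(q_0,\delta)$-oracle** for $\mathcal K_\kappa$ is a randomized map from $r\in[-1,1]^U$ to $v\in[-4,4]^U$, together with a fixed set $\mathcal M_\kappa\subset[-4,4]^U$, such that for all $r$:

- (O1) Each $v_u$ is computed from at most $q_0$ coordinates of $r$, whose positions do not depend on $r$.
- (O2) $\mathbb E\langle r,v\rangle\ge\sup_{m\in\mathcal K_\kappa}\langle r,m\rangle-\delta U$.
- (O3) $\mathbb E\|v-m\|_1\le\delta U$ for some random $m\in\mathcal M_\kappa$.
- (O4) $\mathbb E\sup_{m\in\mathcal M_\kappa}\langle\sigma,m\rangle\le\delta U$.

Given oracles, we run the Frank–Wolfe method (see Jaggi 2013). Start from $M^0=0$, and for $l=0,\dots,T-1$:

1. Form the matrix with rows $-\nabla\varphi_u(M^l_u)/G$.
2. Apply the oracles to its columns, with fresh randomness, to obtain $V^l$.
3. Set $M^{l+1}=(1-\rho_l)M^l+\rho_lV^l$, where $\rho_l=2/(l+2)$.

The group of $u$ consists of $u$ and the tasks on which $M^T_u$ depends. To serve task $u$, only that part of the computation is carried out.

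**Lemma 1.** *With $(q_0,\delta)$-oracles, every group has size at most $(1+Jq_0)^T$, and*
$$\mathbb E\,\Phi(M^T)\le\inf_{\mathcal K}\Phi+GJ(6\delta+128/T).$$

*Proof.* If each row of $M^l$ depends on at most $n_l$ tasks, then $n_0=0$ and $n_{l+1}\le n_l+Jq_0(1+n_l)$. This gives the size bound.

Fix $M^*\in\mathcal K$. By (O2), $\mathbb E\langle\nabla\hat\Phi(M^l),V^l-M^*\rangle\le GJ\delta$. Put $\Delta_l=\mathbb E\hat\Phi(M^l)-\Phi(M^*)-GJ\delta$. Convexity and the Hessian bound give
$$\Delta_{l+1}\le(1-\rho_l)\Delta_l+32GJ\rho_l^2.$$
By induction, $\Delta_T\le128GJ/(T+2)$.

The matrix $M^T$ is a fixed convex combination of the $V^l$. By (O3), its expected entrywise $\ell_1$ distance from $\mathcal M=\prod_\kappa\operatorname{conv}\mathcal M_\kappa$ is at most $J\delta U$. Hence
$$\mathbb E(\Phi-\hat\Phi)(M^T)\le2GJ\delta+\mathbb E\sup_{\mathcal M}(\Phi-\hat\Phi).$$
Symmetrization, vector contraction (Theorem 2(b) below) and (O4) bound the last term by $2\sqrt2\,GJ\delta$. □

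## Analysis

We use the following published results.

**Theorem 2.**

*(a) (Grothendieck's inequality; Alon and Naor 2006.) For a real matrix $B$, let $\mathrm{val}(B)$ be the maximum of $\sum B_{ij}a_ib_j$ over signs $a_i,b_j$. For vectors $a_i,b_j$ in the unit ball of a Hilbert space, $\sum B_{ij}\langle a_i,b_j\rangle\le2\,\mathrm{val}(B)$. A randomized polynomial-time algorithm finds signs of expected value at least $\mathrm{val}(B)/2$.*

*(b) (Ledoux and Talagrand 1991; Maurer 2016.) If the $\psi_u$ are $G$-Lipschitz, then for any bounded set of matrices,*
$$\mathbb E\sup_M\sum_u\sigma_u\psi_u(M_u)\le\sqrt2\,G\;\mathbb E\sup_M\sum_{u,\kappa}\sigma_{u\kappa}M_{u\kappa}.$$
*With one column, the factor $\sqrt2$ can be dropped.*

*(c) (Warren's bound; see Goldberg and Jerrum 1995.) For $Q\ge P$, any $Q$ polynomials of degree at most 2 in $P$ real variables have at most $(16eQ/P)^P$ sign vectors in $\{-1,0,1\}^Q$.*

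### Decomposing an arbitrary graph

Let $16\le d\le E$, and set
$$N=2E,\qquad\eta=d^{-1/8},\qquad L=\Big\lceil\frac{\log N\,\log\log d}{\log d}\Big\rceil.$$
Consider a bipartite multigraph with $N$ vertices on each side, maximum degree at most $d$, and $U=dE$ edges. Edge $u$ joins $i_u$ on the left to $j_u$ on the right.

A distribution $\nu$ on edges has marginals $\pi$ and $\pi'$ on the two sides. We ignore vertices of zero mass. The $\nu$-walk leaves a vertex along an incident edge chosen with probability proportional to $\nu$. Let $p_l(i,j)\pi'(j)$ be the probability that the walk from $i$ is at $j$ after $2l+1$ steps. For a kernel $H(i,j)$, write $\|H\|_2$ for its norm in $L^2(\pi\times\pi')$.

**Lemma 3.** *There are finitely many distributions $\nu_\alpha$ and weights $w_\alpha>0$ with $\sum_\alpha w_\alpha\nu_\alpha(u)\le1$ for all $u$ and $\sum_\alpha w_\alpha\ge(1-\eta)U$, such that each $\nu=\nu_\alpha$ satisfies*

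*(a) $\|p_l\|_2^2\le e^L$ for all $l\ge L$;*

*(b) $\sum_v\big(\sum_{u\ni v}\nu(u)^2\big)^{1/2}\le4\eta$, where $v$ ranges over both sides.*

*Proof.* Let $\gamma=\log d/(4\log N)$ and $p=2/(1+\gamma)\in(1,2)$. Maintain edge weights $B_u\in[0,1]$, initially all 1. While $\sum_uB_u\ge\eta U$, choose nonnegative $f,g$ with $\sum f_i^p=\sum g_j^p=1$ to maximize
$$\Lambda=\sum_uB_uf_{i_u}g_{j_u}.$$
Set $\nu(u)=B_uf_{i_u}g_{j_u}/\Lambda$, and subtract from $B$ the largest multiple $w\nu$ that keeps it nonnegative. Each step sets another weight to zero. So the process stops, with the stated conditions on the $w_\alpha$.

Fix one step. Taking $f$ and $g$ constant shows that
$$\Lambda\ge\eta U/N^{1+\gamma}=d^{5/8}/2.$$
The equality case of Hölder's inequality gives $\sum_{u\ni i}B_ug_{j_u}=\Lambda f_i^{p-1}$. Hence $\pi(i)=f_i^p$, and likewise $\pi'(j)=g_j^p$.

(a) For nonnegative functions $a,b$, compare the pair $(fa,gb)$ with the maximizer. This gives
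$$\sum_u\nu(u)a(i_u)b(j_u)\le\|a\|_{L^p(\pi)}\|b\|_{L^p(\pi')}.$$
So the one-step operator $W$, in either direction, is a contraction from $L^p$ to $L^{p/(p-1)}$. For $\xi\ge p$, Jensen's inequality gives $|Wb|^{\xi/p}\le W(|b|^{\xi/p})$. Therefore $W$ is also a contraction from $L^\xi$ to $L^{\xi/(p-1)}$.

It follows that $2l+1$ steps contract $L^2$ into $L^\xi$, where
$$2/\xi=(p-1)^{2l+1}\le e^{-4\gamma L}\le1/\log d.$$
A function of $L^\xi(\pi)$ norm at most 1 has value at most $\pi(i)^{-1/\xi}$ at $i$. By duality, $\|p_l(i,\cdot)\|_{L^2(\pi')}\le\pi(i)^{-1/\xi}$. By concavity,
$$\|p_l\|_2^2\le\sum_i\pi(i)^{1-2/\xi}\le N^{2/\xi}\le e^L.$$

(b) Since $B_u,f_i,g_j\le1$ and $p<2$, we have $\nu(u)^2\le\pi(i_u)\pi'(j_u)/\Lambda^2$. By Cauchy–Schwarz and the degree bound, the left vertices contribute at most
$$\Big(\sum_u\frac{\nu(u)^2}{\pi(i_u)}\Big)^{1/2}\le\frac{\sqrt d}{\Lambda}\le2\eta.$$
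The same holds on the right. □

### Optimizing locally on one piece

Fix one such $\nu$, a vector $r\in[-1,1]^U$ and $\varepsilon\in(0,1)$. Define $A:L^2(\pi')\to L^2(\pi)$ by
$$\langle a,Ab\rangle=\sum_u\nu(u)\,r_u\,a(i_u)b(j_u).$$
Then $\|A\|_{\rm op}\le1$. A kernel acts by $(Hb)(i)=\sum_jH(i,j)b(j)\pi'(j)$, and $\|H\|_{\rm op}\le\|H\|_2$. For an operator, $\mathrm{val}(A)$ is the maximum of $\langle a,Ab\rangle$ over sign-valued $a,b$. Set
$$S=\lceil4L/\varepsilon^2\rceil,\qquad K=\lceil16^S/\varepsilon^2\rceil.$$
The next lemma replaces the sparse operator $A$ by a kernel that is spread out enough to be sampled.

**Lemma 4.** *There is a random kernel $H$ with $\|H\|_2\le4^S$ always and $\mathbb E\|H-A\|_{\rm op}\le2\varepsilon$. Each entry reads at most $3KS^2$ coordinates of $r$, at positions independent of $r$.*

*Proof.* Let
$$F(x)=\Pr[\mathrm{Bin}(S,x)\ge L]=\sum_{l=L}^SF_lx^l.$$
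Expanding the binomial probabilities gives $\sum|F_l|\le3^S$.

We claim that $\sqrt x\,(1-F(x))\le\varepsilon$ on $[0,1]$. If $Sx<2L$, then $\sqrt x\le\varepsilon$. Otherwise Chebyshev's inequality gives $1-F(x)\le\min\{1,4/(Sx)\}\le2/\sqrt{Sx}$, and $2/\sqrt S\le\varepsilon$. By the singular value decomposition, $\bar H=F(AA^*)A$ satisfies $\|\bar H-A\|_{\rm op}\le\varepsilon$.

Draw a $\nu$-walk of $2l+1$ steps from $i$, conditioned to end at $j$. Let $\Gamma_l(i,j)$ be the product of $r$ over its steps. The kernel of $(AA^*)^lA$ is $p_l\,\mathbb E\Gamma_l$. So $\sum_lF_lp_l\Gamma_l$ is an unbiased estimate of $\bar H$, and it is bounded entrywise by $\Psi=\sum_l|F_l|p_l$.

Only indices $l\ge L$ occur, so Lemma 3(a) gives $\|\Psi\|_2\le3^Se^{L/2}\le4^S$. Let $H$ be the average of $K$ independent estimates. Then $\|H\|_2\le4^S$ and $\mathbb E\|H-\bar H\|_2^2\le16^S/K\le\varepsilon^2$. Each entry uses at most $KS$ walks of at most $3S$ steps. □

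**Lemma 5.** *If $\|H\|_2\le\varepsilon\sqrt K$, there are random sign-valued $a,b$ with $\mathbb E\langle a,Hb\rangle\ge\mathrm{val}(H)/2-6\varepsilon$. Each product $a(i)b(j)$ is computed from at most $4K^2$ entries of $H$, at positions independent of $H$.*

*Proof.* Independently draw $i_1,\dots,i_K,i'_1,\dots,i'_K\sim\pi$ and $j_1,\dots,j_K\sim\pi'$. Apply the algorithm of Theorem 2(a) to the matrix $(H(i_l,j_{l'})/K^2)_{l,l'}$, and let $\hat b$ be the column signs. Define
$$f(i)=\frac1K\sum_lH(i,j_l)\hat b_l,\quad a=\operatorname{sign}f,\qquad\hat g(j)=\frac1K\sum_la(i'_l)H(i'_l,j),\quad b=\operatorname{sign}\hat g.$$
Computing $a(i)b(j)$ takes at most $2K^2+2K$ entries.

For i.i.d. vectors $X_l$ in a Hilbert space, symmetrization and scalar contraction give
$$\mathbb E\sup_{\|w\|\le1}\Big[\frac1K\sum_l|\langle w,X_l\rangle|-\mathbb E|\langle w,X_1\rangle|\Big]\le2\sqrt{\mathbb E\|X_1\|^2/K}.\tag{2}$$

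Restricting the optimal signs for $H$ to the sample shows that the sampled matrix has expected $\mathrm{val}$ at least $\mathrm{val}(H)$. Condition on the $j_l$, apply (2) to $X_l=(H(i_l,j_{l'}))_{l'}/\sqrt K$, and then average over the $j_l$. We obtain
$$\mathrm{val}(H)/2\le\mathbb E\,\frac1K\sum_l|f(i_l)|\le\mathbb E\|f\|_{L^1(\pi)}+2\varepsilon.$$

Let $g=H^*a$. Then
$$\|f\|_{L^1(\pi)}=\frac1K\sum_l\hat b_l\,g(j_l)\le\frac1K\sum_l|g(j_l)|.$$
Apply (2) to $X_l=H(\cdot,j_l)\in L^2(\pi)$, with $w=a$. This gives $\mathbb E\|f\|_1\le\mathbb E\|g\|_1+2\varepsilon$.

The $i'_l$ are independent of $a$, so $\mathbb E\|\hat g-g\|_2^2\le\|H\|_2^2/K\le\varepsilon^2$. Finally, $\langle a,Hb\rangle=\langle g,b\rangle\ge\|g\|_1-2\|g-\hat g\|_1$. □

### Pairwise models

The following theorem is the main step. It places no condition on the degrees or the expansion of the graphs.

**Theorem 6.** *Let $16\le d\le E$ and $\varepsilon\in(0,1)$. For each $\kappa\in[J]$, fix any bipartite multigraph with edge set $[U]$ and $E$ vertices on each side. Let $\mathcal K_\kappa$ consist of the vectors $(\langle a_{i_u},b_{j_u}\rangle)_u$, with all $a_i,b_j$ in the unit ball of a Hilbert space. Then a nonadaptive learner of group size*
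$$q=E^{\,C\varepsilon^{-3}\log\log d/\log d}$$
*computes the rows of a matrix $\hat M$ with*
$$\mathbb E\,\Phi(\hat M)\le\inf_{\mathcal K}\Phi+C(\varepsilon+d^{-1/8}).$$
*The constant $C$ depends only on $G$ and $J$.*

*Proof.* We build an oracle for one graph. Split every vertex into as few copies of degree at most $d$ as possible. Each side then has at most $E+U/d=N$ vertices, and $\mathcal K_\kappa$ only grows. Pad with isolated vertices and apply Lemma 3.

Given $r$, apply Lemmas 4 and 5 to each piece. They give sign functions with
$$\mathbb E\langle a_\alpha,A_\alpha b_\alpha\rangle\ge\mathrm{val}(A_\alpha)/2-9\varepsilon.$$
Put
$$m_u=4\sum_\alpha w_\alpha\nu_\alpha(u)\,a_\alpha(i_u)b_\alpha(j_u).$$
Let $\mathcal M_\kappa$ be the set of all such vectors, over all choices of sign functions.

To obtain $v_u$, average $\lceil\varepsilon^{-2}\rceil$ independent draws. Each draw equals $4a_\alpha(i_u)b_\alpha(j_u)$ with probability $w_\alpha\nu_\alpha(u)$, and equals 0 with the remaining probability. Given the sign functions, $v_u$ has mean $m_u$ and $\mathbb E|v_u-m_u|\le4\varepsilon$. This proves (O3), and (O1) holds with $q_0=\exp(O(L/\varepsilon^2))$.

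For (O2), restrict one global pair of sign functions to all the pieces. The edge weight not covered by the pieces is at most $\eta U$, so
$$\mathbb E\langle r,v\rangle\ge2\sum_\alpha w_\alpha\mathrm{val}(A_\alpha)-36\varepsilon U\ge2\max_{a,b}\sum_ur_ua(i_u)b(j_u)-(2\eta+36\varepsilon)U.$$
By Theorem 2(a), the first term on the right is at least $\sup_{m'\in\mathcal K_\kappa}\langle r,m'\rangle$.

For (O4), note that $ab=|a+b|-1$ for signs $a,b$. Scalar contraction and Lemma 3(b) give, for each piece,
$$\mathbb E\max_{a,b}\sum_u\sigma_u\nu_\alpha(u)a(i_u)b(j_u)\le\sum_v\mathbb E\Big|\sum_{u\ni v}\sigma_u\nu_\alpha(u)\Big|\le4\eta.$$
Summing with weights $4w_\alpha$ gives at most $16\eta U$.

We therefore have an oracle with $\delta=36\varepsilon+16\eta$. Apply Lemma 1 with $T=\lceil1/\varepsilon\rceil$, and use $L\le4\log E\,\log\log d/\log d$. □

The pieces and the walks depend only on the table and the random seed. Once they are fixed, each row takes a number of operations and gradient evaluations polynomial in $q$. We note two applications.

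*Least-squares TSRL.* The scores are linear in the $k^2$ inner products of the candidates' vectors, which we take in the unit ball. Form $\varphi_u$ from one fitting sample and one further example, and use a fresh fitting sample at prediction time. Theorem 6 applies with constants that depend only on $k$ and on an $\ell_1$ bound for the combination coefficients. They do not depend on the input or representation dimension.

*Agnostic matrix completion.* Take any $dE$ positions in an $E\times E$ matrix, with arbitrary values $z_u\in[-1,1]$, and reveal each independently with probability $1/2$. Let $\varphi_u(m)=2(m-z_u)^2$ if $u$ is revealed, and $\varphi_u=0$ otherwise. Each value can then be estimated by inspecting $q$ positions. The expected mean squared error over the $dE$ positions is within $O(\varepsilon+d^{-1/8})$ of that of the best matrix of max-norm at most 1.

### The trichotomy

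The linear lower bounds use a standard property of random tables.

**Lemma 7.** *Let $k'\ge3$. Each of $dE$ tasks independently picks one uniform entity from each of $k'$ disjoint sets of size $N'\ge E/(2k')$. For some $c=c(k')>0$, the following holds with probability at least $1/2$. Every nonempty set of at most $cE/d^2$ tasks contains a task that shares at most two of its entities with the rest of the set.*

*Proof.* In a violating set of $r$ tasks, at least $3r$ slots hold an entity that occurs more than once. So at least $3r/2$ slots repeat an earlier slot. This has probability at most $2^{k'r}(r/N')^{3r/2}$. A union bound over the sets of size $r$ gives
$$\Big(e\,2^{k'}\frac U{N'}\sqrt{r/N'}\Big)^r\le3^{-r}$$
for small $c$. Sum over $r\ge1$. □

**Theorem 8.** *Fix a model of order $t$ and a sample size $n\ge1$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, there are $c,C>0$ for which the following hold whenever $C\le d\le E$:*

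- *If $t\le1$, then $q(E,d,\varepsilon)\le C$.*
- *If $t=2$, then $cE^{c/\log d}\le q(E,d,\varepsilon)\le E^{C\log\log d/\log d}$.*
- *If $t\ge3$, then $cE/d^2\le q(E,d,\varepsilon)\le CE/d^{1/k}$.*

*Proof.* Fix $\theta^\circ\in\Theta$. For $f:\Theta^k\to\mathbb R$ and $I\subset[k]$, let
$$f_I(\theta)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}f(\theta^{I'}),$$
where $\theta^{I'}$ has its coordinates outside $I'$ replaced by $\theta^\circ$. Then $f=\sum_If_I$, each $f_I$ depends only on the coordinates in $I$, and $|f_I|\le2^{|I|}\|f\|_\infty$. Moreover, $f$ is a sum of functions of at most $t$ coordinates exactly when $f_I=0$ for all $|I|>t$.

**Upper bound for $t=2$.** Subtracting $s_1$ from every score leaves the loss unchanged. The scores are then linear combinations of the indicators $\mathbf 1[\theta_{y_{ua}}=\vartheta]\,\mathbf 1[\theta_{y_{ub}}=\vartheta']$, with bounded coefficients that depend on $x$. Use one column for each $(a,b,\vartheta,\vartheta')$, with edge $u$ joining $y_{ua}$ to $y_{ub}$. These indicator vectors, multiplied by $\tau$, lie in the sets $\mathcal K_\kappa$ of Theorem 6. Let $\varphi_u$ be the loss on one example from $Z_u$. Then $\inf_{\mathcal K}\Phi\le\mathcal E^*$, and Theorem 6 applies.

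**Upper bound for $t\le1$.** Now the columns are $\tau\mathbf 1[\theta_{y_{ua}}=\vartheta]$. Fix an integer $d_1\le d$. For slot $a$, partition the tasks into at most $E+U/d_1\le2U/d_1$ blocks of size at most $d_1$, with $y_{ua}$ constant on each block. Let $\mathcal K_\kappa=\mathcal M_\kappa$ be the vectors in $[-1,1]^U$ that are constant on blocks. Let $v_u$ be the sign of the sum of $r$ over the block of $u$. By Cauchy–Schwarz, this is a $(d_1,\sqrt{2/d_1})$-oracle. Apply Lemma 1 with $d_1$ and $T$ large constants.

**Upper bound for $t\ge3$.** Partition the entities into $B=\lfloor d^{1/k}\rfloor$ blocks of size at most $2E/B$. Sort the tasks into at most $B^k$ cells according to the blocks of their candidates. Each cell involves at most $E'=2kE/B$ entities.

Split a cell of $U'$ tasks into $m=\min\{U',\lceil C'E'\rceil\}$ nearly equal parts. Take one example from a uniform task in each part, weighted by the relative size of the part. The weighted loss is an unbiased estimate of the cell's risk, and is a sum of $m$ independent terms of size $O(1/m)$.

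Minimize it over the cell's parameters and over a grid for $\tau$ of mesh $\varepsilon/8$. By Hoeffding's inequality and a union bound, the expected excess risk is at most $\varepsilon/4+O(\sqrt{E'/m})$, with a constant independent of $C'$. Averaging over cells gives
$$\varepsilon/4+O\big(C'^{-1/2}+\sqrt{B^kE'/U}\big).$$
Since $B^kE'/U\le2kd^{-1/k}$, this is at most $\varepsilon$ for large $C'$ and $d$.

**Lower bounds: the tasks.** Let $t\ge2$ and $t'=\min\{t,3\}$. Some score difference $f=s_{z_1}(x_0;\cdot)-s_{z_2}(x_0;\cdot)$ has $f_I\ne0$ for a set with $|I|\ge t'$. Since $f_I$ is a signed sum of $t'$-fold mixed differences of $f$, one of these differences is nonzero. So we can choose $t'$ active slots, two values indexed by a sign $\omega_a$ for each active slot, and fixed values for the other slots, such that
$$\beta=\mathbb E_\omega\Big[f(\omega)\prod_a\omega_a\Big]\in(0,2].$$
Here we exchange $z_1$ and $z_2$ if necessary.

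Fill each inactive slot with one dummy entity, common to all tasks. The active slots use disjoint sets of entities, and each of these entities gets an independent uniform sign $\omega_y$. Let $\chi_u$ be the product of the active signs of task $u$. Given $\omega$, draw independent signs $\zeta_u$ with mean $\chi_u/4$. Task $u$ has context $x_0$ and label distribution
$$\mu_u(z)=\frac1k+\lambda\zeta_u\big(\mathbf 1[z=z_1]-\mathbf 1[z=z_2]\big),\qquad\lambda=\frac\beta{24k\sqrt n}.$$

Let $\bar s$ be the mean of the $k$ scores. Hoeffding's lemma gives $\ell(\tau s,z)\le\log k+\tau(\bar s-s_z)+\tau^2/2$. Use the parameters indexed by $\omega$, and take $\tau=\lambda\beta/4$. Then
$$\mathbb E\,\mathcal E^*\le\log k-\lambda^2\beta^2/32.\tag{3}$$

Suppose for now that the $\zeta_u$ were independent and uniform. Only $Z_u$ would carry information about task $u$. Put $\bar\zeta=\mathbb E[\zeta_u\mid Z_u]$. Bounding relative entropy by $\chi^2$ divergence, the Bayes risk would be at least $\log k-2k\lambda^2\,\mathbb E\bar\zeta^2$. Pinsker's inequality and the same divergence bound give
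$$\mathbb E\bar\zeta^2\le2I(\zeta_u;Z_u)\le4nk\lambda^2.$$
The Bayes risk would therefore be at least $\log k-\lambda^2\beta^2/72$.

We will choose tables with the following property.

(∗) For every set $Q$ of at most $q$ tasks, every value of $(\zeta_u)_{u\in Q}$ has probability at least $(1-\delta)2^{-|Q|}$.

Fix the learner's random seed. One run for task $u$, together with the test example, involves at most $q$ tasks. Under (∗), each outcome has at least $1-\delta$ times its probability under independent signs. The loss is nonnegative, so the expected risk is at least
$$(1-\delta)(\log k-\lambda^2\beta^2/72).$$
Set $\varepsilon_0=\lambda^2\beta^2/128$. If $\delta\log k\le\varepsilon_0$, then by (3) the expected excess risk is at least $\varepsilon_0$. The same then holds for some fixed choice of the $\mu_u$.

**Lower bounds: the tables.** For $t\ge3$, apply Lemma 7 to the three active slots. Every set of at most $cE/d^2$ tasks contains a task with a private active entity. Its sign $\zeta_u$ is uniform and independent of the other signs in the set. By induction, (∗) holds with $\delta=0$.

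For $t=2$, we may assume that $\log E/\log d$ exceeds any given constant, since otherwise the claimed bound is at most 1 for small $c$. Let $N'=\lfloor(E-k)/2\rfloor\ge E/3$ and $g=\lfloor\log N'/\log(6d)\rfloor$.

Take a random bipartite graph with $N'$ vertices per side and edge probability $6d/N'$. In expectation it has $6dN'$ edges and at most $2(6d)^g\le2N'$ cycles of length at most $g$. Deleting edges gives a graph with exactly $dE$ edges and girth greater than $g$. Its edges are the tasks.

For a set $Q$ of at most $q$ edges, the probability of $(\zeta_u)_{u\in Q}$ is
$$2^{-|Q|}\,\mathbb E_\omega\prod_{u\in Q}\Big(1+\frac{\zeta_u\chi_u}4\Big)=2^{-|Q|}\sum_{Q'}4^{-|Q'|}\prod_{u\in Q'}\zeta_u.$$
The sum is over subsets $Q'\subset Q$ in which every vertex has even degree.

Let $h=\lfloor g/2\rfloor$, and suppose $2q\le2^{h/2}$. Two vertices are joined by at most one path of length at most $h$. So a cycle of length $l$ is determined by a list of $\lceil l/h\rceil\le2l/h$ of its vertices, and $Q$ contains at most $(2q)^{2l/h}\le2^l$ such cycles.

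Every $Q'$ is an edge-disjoint union of cycles. Hence the nonempty $Q'$ contribute, in absolute value, at most
$$\delta=\exp\Big(\sum_{l>g}2^l4^{-l}\Big)-1=\exp(2^{-g})-1.$$
This is small enough when $g$ is large. Therefore $q(E,d,\varepsilon)>2^{h/2-1}\ge cE^{c/\log d}$. □

### Grouping can lose the whole benefit of TSRL

Theorem 8 gives a small constant gap for every model of high order. For the TSRL network the gap can be almost 1. Here error means the task-averaged probability of misclassification.

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there are $n,k,D,R$ and $c>0$ with the following property. For every $d\ge1$ and all large $E$, there are a table and a random choice of $\mu_1,\dots,\mu_U$ such that:*

*(a) for all small enough $\lambda>0$, any minimizer of (1) has expected error at most $\varepsilon$;*

*(b) every learner of group size at most $cE/d^2$ has expected error at least $1-\varepsilon$;*

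*(c) every entity is a candidate in at most $\log E$ tasks.*

*Proof.* Let $k=\lceil(n+1)/\varepsilon\rceil$, where $n\ge2$ is chosen below. Let $m$ be the least integer with $2^m\ge2k^2/\varepsilon$. Draw the table as in Lemma 7, with $k'=k$. The number of tasks containing an entity is binomial with mean at most $2kd$, so (c) holds with probability $1-o(1)$. Fix a table that satisfies both (c) and the conclusion of the lemma.

Give each entity an independent uniform code $\theta_y\in\mathbb F_{2^m}$. Call a task *good* if its $k$ codes are distinct. A task fails to be good with probability at most $k^2/2^{m+1}\le\varepsilon/4$.

For a good task, draw a uniform invertible affine map $\psi_u$ of $\mathbb F_{2^m}$ and set $x_{ua}=\psi_u^{-1}(\theta_{y_{ua}})$. For any other task, let $(x_{ua})_a$ be an independent uniform tuple of distinct field elements. In both cases, $\mu_u$ is uniform on the $k$ pairs $(x_{ua},a)$. The network receives the $m$ bits of $x$ and a constant 1, so $D=m+1$.

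*Part (b).* We claim that $x_u=(x_{ua})_a$ is a uniform distinct tuple, independent of any two of the task's codes. It is uniform whether or not the task is good. For a task that is not good, it is independent of all the codes. For a good task, it is independent of $\psi_u$, and $\psi_u$ sends any two distinct points to a uniform distinct pair. This proves the claim.

Lemma 7 and induction now show that the tuples of any $cE/d^2$ tasks are independent. So the learner has the same expected error as if all tuples were independent. In that case, the test label has appeared in $Z_u$ with probability at most $n/k$. Otherwise, given everything observed, it is uniform among the unseen labels. The accuracy is at most $(n+1)/k\le\varepsilon$.

*Part (a).* Bit $l$ of $\psi_u(x)$ is the parity of a linear form $t_{ul}(x)\in\{0,\dots,m+1\}$ in the input. The functions $[t-j]_+$, for $j=-1,\dots,m$, form a triangular basis on this range. Hence $(-1)^t=\sum_jc_j[t-j]_+$ for fixed coefficients $c_j$.

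Use the $R=m(m+2)$ hidden units $[t_{ul}(x)-j]_+$, and give entity $y$ the weights $(-1)^{\theta_{y,l}}c_j$. Its score is
$$\big[m-2\,\mathrm{dist}(\theta_y,\psi_u(x))\big]_+,$$
where dist is Hamming distance. So the hinge loss is 0 on good tasks. On the other tasks set $W_{hu}=0$, which gives hinge loss 1. For small $\lambda$, the penalty of these weights is at most $\varepsilon/4$. Any minimizer of (1) therefore has expected training error at most $\varepsilon/2$.

The network has $P=UDR+ER$ weights, and $U\le P=O(Um^3)$. On a fixed sample, the hidden activation pattern is determined by the signs of $nUR$ linear functions of the weights. Given that pattern, the predictions are determined by the signs of at most $nUk^2$ quadratics, with ties broken by index.

Apply Theorem 2(c) twice, padding each list to at least $P$ polynomials. There are at most $\exp(O(P\log(nkR)))$ prediction patterns. By symmetrization and the finite-class bound, error exceeds training error, uniformly over all weights and in expectation, by at most
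$$O\Big(\sqrt{m^3\log(nkR)/n}\Big).$$
Since $m=O(\log(n/\varepsilon))$, this is at most $\varepsilon/2$ for a large $n$ that depends only on $\varepsilon$. □

By (c), the groups of (Kar et al. 2018) have size at most $k\log E$ on this table. Their predictions therefore cannot agree with those of joint training. The argument for their Claim 1 misses an indirect dependence. A neighbouring task's representation is updated using the weights of all its candidates, and tasks outside the group also change those weights. This is a worst-case statement, and it does not conflict with their experiments.

## Conclusion

The order of interaction among shared parameters determines how far multitask training can be broken into groups. With a large fixed number of tasks per entity, the necessary group size is bounded for additive models, a small power of $E$ for pairwise models, and linear in $E$ for all others. For task-specific representations, the method of fitting matters. Least-squares fitting admits small groups on every knowledge graph, while free training of a ReLU representation does not.

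Three gaps remain. The pairwise exponents differ by a factor of order $\log\log d$. The exact power of $d$ for higher orders is open. Finally, we have not shown that the data-independent decomposition of Lemma 3 can be computed in polynomial time, and our constants are far from practical.
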